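# The Critical Local Step Size of Accelerated Push–Pull with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The LASPP algorithm of Dong, Xia and Tao combines Push–Pull, recursive momentum and $K$ local steps per communication round. Under mean-squared smoothness it reaches $\epsilon$-stationarity with $O(\epsilon^{-3})$ samples, but its analysis uses a local step size $\eta$ of order $\epsilon^2$. We determine how far this restriction can be relaxed. On every fixed strongly connected network of $n$ agents, for $2\le K\le1/\epsilon$ and $\epsilon\to0$, the worst-case complexity jumps at

$$\eta_*=\frac{3\sqrt3}{2}\cdot\frac{K}{K-1}\cdot\frac{n\epsilon^2}{L\sigma^2},$$

where $L$ is the smoothness constant and $\sigma^2$ is the variance bound. For any fixed $\delta\in(0,1)$, the best tuning needs $\Theta(\epsilon^{-3})$ samples if $\eta\le(1-\delta)\eta_*$, and $\Omega(\epsilon^{-4})$ samples if $(1+\delta)\eta_*\le\eta\le1/(KL)$. The lower bound uses the time-averaged criterion of the original analysis. It covers every constant global step size and momentum parameter, and every initial batch that does not dominate the cost of the run. We also find the exact worst-case noise floor in a small-parameter limit, and a noise-free one-dimensional problem on which LASPP diverges.

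## 1. Introduction

In decentralized learning, $n$ agents connected by a directed network cooperate to solve

$$\min_{x\in\mathbb R^p}f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Each $f_i$ may be nonconvex, and only agent $i$ can sample its gradient. Variance reduction lowers the number of samples needed, while local updates lower the number of communication rounds.

Dong, Xia and Tao [1] combine these techniques in Local Accelerated Stochastic Push–Pull (LASPP). They obtain $O(\epsilon^{-3})$ samples together with $O(\epsilon^{-2})$ rounds. Their Theorem 2 requires

$$\eta\le\frac{1-\beta}{100\sqrt n\,KL},\tag{2}$$

where $\beta$ is the momentum parameter. Their tuning makes $1-\beta$ of order $K\epsilon^2$, so the local iterates barely move and the method is close to its mini-batch version. We ask whether a better proof or a different tuning could allow longer local steps.

### 1.1 Related Work

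Push–Pull [2, 3] mixes models with a row-stochastic matrix and gradient trackers with a column-stochastic one. Liang, Luo and Yuan [4] proved linear speedup for its stochastic version, and we use their telescoping of the tracker. Wang et al. [5] showed that this speedup can fail on periodic networks. Neither analysis involves recursive momentum.

Recursive momentum [6, 7] attains the exponent $3$, which Arjevani et al. [8] proved optimal. The local estimator in LASPP has the form used in FedAvg-M-VR and SCAFFOLD-M-VR by Cheng et al. [9]. That paper and [1] are the closest to ours, and both give sufficient conditions on $\eta$. Dahan et al. [10] observe that recursive momentum retains errors caused by local drift, and correct them in a convex setting. We know of no earlier necessary condition on $\eta$ for LASPP or FedAvg-M-VR.

Lower bounds for particular local methods include those for Local SGD [11, 12] and for momentum under cyclic participation [13]. We borrow two general devices. Fitting a function to a prescribed trajectory goes back at least to [14] and was applied to SGD in [15]. Rare, large gradient noise appears in [8].

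### 1.2 Contributions and Organization

All results use the assumptions of [1], a fixed network and constant parameters. Write $\theta=\eta(K-1)L/2$ and $\gamma=1-\beta$.

- **Stability.** When $\gamma$ and the global step size are suitably small, (2) can be replaced by $\theta\le r\gamma$ for any fixed $r<1$ (Theorem 1). For any fixed ratio $\theta/\gamma>1$ and small $\theta$, LASPP can diverge without noise, provided the global step size exceeds a network-dependent multiple of $\eta K$ (Theorem 2).

- **Noise floor.** For $\theta/\gamma\to r\in(0,1)$, in the limit specified in Theorems 1 and 3, the worst-case noise floor is asymptotic to
$$\frac{\gamma\sigma^2}{nK\,(1+\sqrt{1-r^2})}.$$

- **Complexity.** For $2\le K\le1/\epsilon$, $\eta KL\le1$ and small $\epsilon$, the best-tuned sample complexity jumps from $\Theta(\epsilon^{-3})$ to $\Omega(\epsilon^{-4})$ at $\eta_*$ (Theorem 4). Here the initial batch may not dominate the run. The location of the jump does not depend on the topology.

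Section 2 states the model. Section 3 gives the upper bounds, Section 4 gives the lower bounds and the threshold, and Section 5 concludes. Proofs are in the appendices.

*Notation.* Bold letters stack the agents' vectors as rows, and a bar denotes the uniform average over agents. For a random sequence $h$, put $\|h\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|h^t\|^2$, with the Frobenius norm for matrices. Put $Dh^t=h^t-h^{t-1}$, with $h^{-1}=0$. Constants in $O(\cdot)$ depend only on the mixing matrices unless stated otherwise.

## 2. Preliminaries and Assumptions

Fix $L,\Delta,\sigma>0$. A *problem* consists of a dimension, a starting point $x^0$, functions $f_i$ and stochastic gradients $g_i$ satisfying the first three assumptions below.

**Assumption 1.** Samples are independent, $\mathbb Eg_i(x,\xi)=\nabla f_i(x)$, and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 2.** $f_i(x^0)-\inf f_i\le\Delta$ for every $i$.

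**Assumption 3.** $\mathbb E\|g_i(x,\xi)-g_i(x',\xi)\|^2\le L^2\|x-x'\|^2$.

**Assumption 4.** $A$ is row-stochastic and $B$ is column-stochastic. Each has a positive diagonal and a strongly connected graph.

Let $\pi_A,\pi_B$ be the probability vectors with $\pi_A^\top A=\pi_A^\top$ and $B\pi_B=\pi_B$. Put $w=n\pi_B$ and $c=\pi_A^\top w$.

LASPP starts from $x_i^0=x^0$ and $\mathbf y^0=\mathbf m^{-1}=0$. It sets $m_i^0$ to an average of $b_0$ stochastic gradients at $x^0$. In round $t\ge1$, agent $i$ sets $x_i^{t,0}=x_i^t$ and computes, for $0\le k<K$,

$$\begin{aligned}
m_i^{t,k}&=g_i(x_i^{t,k},\xi_i^{t,k})+\beta\bigl(m_i^{t-1}-g_i(x_i^{t-1},\xi_i^{t,k})\bigr),\\
x_i^{t,k+1}&=x_i^{t,k}-\eta\bigl(y_i^t+m_i^{t,k}-m_i^{t-1}\bigr).
\end{aligned}\tag{3}$$

It then sets $m_i^t=K^{-1}\sum_km_i^{t,k}$. Every round $t\ge0$ ends with

$$\mathbf y^{t+1}=B\mathbf y^t+D\mathbf m^t,\qquad \mathbf x^{t+1}=A\mathbf x^t-\alpha\mathbf y^{t+1}.\tag{4}$$

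Throughout, $K\ge2$, $\alpha,\eta>0$ and $\beta\in[0,1)$. We abbreviate

$$\gamma=1-\beta,\qquad a=c\alpha L,\qquad\theta=\tfrac12\eta(K-1)L,\qquad N=nK.$$

As in [1], stationarity is measured at $\hat x^t=\pi_A^\top\mathbf x^t$. The worst-case error is

$$\mathcal R=\sup_{\text{problems}}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\hat x^t)\|^2.$$

Let $T_\epsilon(K,\eta)$ be the least $T$ for which some $\alpha$, $\beta$ and $b_0\le KT$ give $\mathcal R\le\epsilon^2$, or $\infty$ if there is none. The corresponding number of samples per agent is $\Theta(KT_\epsilon)$.

## 3. Convergence with Short Local Steps

### 3.1 The Effect of Local Drift

Let $e_i^t=m_i^t-\nabla f_i(x_i^t)$ and $\tilde g_i=g_i-\nabla f_i$. For $t\ge1$, (3) gives

$$e_i^t=\beta e_i^{t-1}+d_i^t+\omega_i^t,\tag{5}$$

where

$$\begin{aligned}
d_i^t&=\frac1K\sum_k\bigl[g_i(x_i^{t,k},\xi_i^{t,k})-g_i(x_i^t,\xi_i^{t,k})\bigr],\\
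\omega_i^t&=\frac1K\sum_k\bigl[\tilde g_i(x_i^t,\xi_i^{t,k})-\beta\tilde g_i(x_i^{t-1},\xi_i^{t,k})\bigr].
\end{aligned}$$

Set $d_i^0=\omega_i^0=0$.

The next round subtracts a gradient at $x_i^t$ rather than at the local iterates. The drift $d_i^t$ is therefore never cancelled, and it stays in the estimator for about $1/\gamma$ rounds. Its average can be as large as $\theta\|\bar m^t\|$, so the relevant quantity is $\theta/\gamma$.

### 3.2 Convergence Analysis

Put $\mathsf m=\|\bar m\|_T$, $\mathsf e=\|\bar e\|_T$ and

$$\Xi=\gamma\sigma\sqrt{T/K}+\sigma/\sqrt{b_0}+\sqrt{L\Delta},\qquad\mathsf Z=\Xi+(a+\theta)\mathsf m.$$

In Lemmas 1–3, Assumptions 1–4 hold and $a+\theta$ is below a constant depending on $(A,B)$. We first bound the drift and the noise, keeping their leading constants.

**Lemma 1.** We have $\|D\mathbf m\|_T=O(\mathsf Z)$ and $\|d_i\|_T\le\theta(w_i\mathsf m+O(\mathsf Z))$. Moreover,
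$$\sqrt N\,\|\bar\omega\|_T\le\gamma\sigma\sqrt T+a(\mathsf m+O(\mathsf Z)).$$

*Proof.* See Appendix B.1.

The weights $w_i$ average to one, so the network disappears from the leading term of $\bar d$. This yields a descent inequality and a bound on the estimation error.

**Lemma 2.**
$$\|\nabla f(\hat x)\|_T^2\le\frac{2L\Delta}a+\mathsf e^2-\mathsf m^2+O\bigl(\mathsf Z(\mathsf e+\mathsf m+\mathsf Z)\bigr).$$

**Lemma 3.**
$$\gamma(2-\gamma)\mathsf e^2\le2\theta\,\mathsf e\,(\mathsf m+O(\mathsf Z))+\|\bar\omega\|_T^2+\frac{\sigma^2}{nb_0}.$$

*Proofs.* See Appendix B.2.

The best linear combination of these inequalities produces the function

$$\Phi(r)=\frac1{1+\sqrt{1-r^2}},\qquad 0\le r\le1.$$

**Theorem 1.** Let Assumption 4 hold and let $r,\delta\in(0,1)$. There are positive constants $a_0(r,\delta,A,B)$ and $a_1(r,\delta)$ such that, if

$$\theta\le r\gamma,\qquad\gamma\le a_0,\qquad a\le\min\{a_0,\ a_1\sqrt{N\gamma}\},$$

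then

$$\mathcal R\le\frac{3L\Delta}{aT}+(\Phi(r)+\delta)\frac{\gamma\sigma^2}N+\frac{\sigma^2}{nb_0\gamma T}.$$

*Proof.* See Appendix B.3.

Switching momentum off permits longer local steps at a slower rate.

**Lemma 4.** Let Assumption 4 hold. There is $C=C(A,B,L,\Delta,\sigma)$ such that $T_\epsilon(K,\eta)\le C/(K\epsilon^4)$ whenever $2\le K\le1/\epsilon$ and $\eta\le\epsilon/(C\sqrt K)$.

*Proof.* See Appendix B.4.

## 4. Lower Bounds for Longer Local Steps

Assumption 4 holds throughout this section.

### 4.1 Instance Design

Our first problem has sawtooth derivatives. Each $f_i'$ decreases along the local steps of a round and recovers before the next communicated iterate. The estimator accumulates the decreases and eventually has the wrong sign, so the agents keep moving uphill.

**Theorem 2.** Let $\theta\le1$ and $\delta\in(0,\frac12)$. Put $\kappa=\max_iw_i/\min_iw_i$ and $\bar\theta=\theta/((1+\theta)(1+2\theta))$. Suppose

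$$\gamma\le(1-2\delta)\bar\theta,\qquad\alpha\ge\tfrac52\kappa\eta(K-1).$$

Then there is a one-dimensional problem with exact gradients on which

$$|f'(\hat x^t)|^2\ge\frac{\Delta\theta}{C\alpha}(1+\delta\bar\theta)^{2t}\qquad\text{whenever }(1+\delta\bar\theta)^t\ge8\kappa.$$

Here $C$ depends only on $\delta$ and $B$.

*Proof.* See Appendix C.1.

Even when $\theta<\gamma$, drift can prolong the life of a sampling error. Our second problem is a valley in which a rare sample creates an oblique error. The component across the valley holds the iterate on a wall, where the gradient is large. The component along the valley keeps the iterate moving, and the resulting drift replenishes the error. The best angle matches Theorem 1.

**Theorem 3.** Consider any sequence of parameter choices along which $\gamma\to0$, $a/\gamma\to\infty$, $\gamma T\to\infty$ and $\theta/\gamma\to r\in(0,\infty)$. Then

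$$\liminf\frac{\mathcal R}{\gamma\sigma^2/N}\ge\Phi(\min\{r,1\}).$$

*Proof.* See Appendix C.2.

### 4.2 Complexity Analysis

Two quadratic problems handle the remaining tunings. Both are governed by the rate $\nu$ defined by

$$\frac1\nu=\frac1a+\frac1\gamma+\frac\theta{a\gamma}.$$

**Lemma 5.** There is $C=C(A,B)$ such that $T\ge C/\nu$ implies $\mathcal R\ge\nu\sigma^2/(CN)$.

*Proof.* See Appendix C.3.

**Lemma 6.** For every $C_0>0$ there is $C=C(C_0,A,B)$ such that $\theta\le1$ and $a\le C_0\theta$ imply $\mathcal R\ge L\Delta/(C(1+\nu T))$.

*Proof.* See Appendix C.4.

Keeping the noise floor below $\epsilon^2$ requires $\theta=r\gamma\le(r/\Phi(r))N\epsilon^2/\sigma^2$. The largest possible coefficient is

$$\max_{0\le r\le1}r\bigl(1+\sqrt{1-r^2}\bigr)=\frac{3\sqrt3}4,\tag{6}$$

attained at $r=\sqrt3/2$. The step size $\eta_*$ corresponds exactly to $\theta=\frac{3\sqrt3}4N\epsilon^2/\sigma^2$.

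**Theorem 4.** Fix $A,B,L,\Delta,\sigma$ and $\delta\in(0,1)$, and let

$$\eta_*=\frac{3\sqrt3}2\cdot\frac K{K-1}\cdot\frac{n\epsilon^2}{L\sigma^2}.$$

There are a constant $C$ depending on these fixed data, and a constant $C_\delta$ depending only on $\delta$, such that the following hold whenever $2\le K\le1/(C\epsilon^2)$.

(a) If $\eta\le(1-\delta)\eta_*$, then
$$T_\epsilon(K,\eta)\le C_\delta\frac{L\Delta\sigma}{nK\epsilon^3}+\frac C{\epsilon^2}.$$

(b) If $(1+\delta)\eta_*\le\eta\le1/(KL)$, then
$$T_\epsilon(K,\eta)\ge\frac1{CK\epsilon^4}.$$

*Proof.* See Appendix C.5.

Together with Lemma 4 and the lower bound of [8], stated in Appendix C.5, this identifies the exponent on both sides of the threshold.

**Corollary 1.** Fix the data of Theorem 4, and let $2\le K\le1/\epsilon$ with $\epsilon$ sufficiently small. For a sufficiently large constant $C$,

$$KT_\epsilon(K,\eta)=\begin{cases}\Theta(\epsilon^{-3}),&\eta\le(1-\delta)\eta_*,\\ \Theta(\epsilon^{-4}),&(1+\delta)\eta_*\le\eta\le\epsilon/(C\sqrt K).\end{cases}$$

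The implied constants depend on the fixed data. For $K=\lfloor1/\epsilon\rfloor$, the number of rounds jumps from $\Theta(\epsilon^{-2})$ to $\Theta(\epsilon^{-3})$.

**Remark 1.** In its linear-speedup regime, Corollary 2 of [1] allows $\eta$ of order $\sqrt n\,\epsilon^2/(L(L\Delta+\sigma^2))$. Theorem 4 enlarges this by a factor of order $\sqrt n\,(1+L\Delta/\sigma^2)$ and rules out any further constant-factor enlargement.

**Remark 2.** In the usual form of local training, the communicated step is the local displacement, so $\alpha=\eta K$. This choice never accelerates LASPP when $\eta KL\le1$, even below $\eta_*$. For small $\epsilon$, Lemma 6 forces $\nu T=\Omega(\epsilon^{-2})$. Lemma 5 then forces $\nu=O(K\epsilon^2)$, so $KT=\Omega(\epsilon^{-4})$, with constants as in Corollary 1.

**Remark 3.** Theorem 2 also holds, with $\kappa=1$, for FedAvg-M-VR [9] started from $x^{-1}=x^0$, where $\alpha$ is the server step size. With identical clients and exact gradients, that method is LASPP with $n=1$, except that it also takes local steps in round $0$. The proof in Appendix C.1 applies with $s_0=\theta\mu_0/(1+\theta)$ in place of $s_0=0$.

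## 5. Conclusion

With constant parameters and the criterion of [1], the local step size of accelerated LASPP can be raised to just below $\eta_*$, and exceeding $\eta_*$ by a fixed factor loses the accelerated worst-case rate. These bounds concern the estimator (3). They do not cover time-varying schedules or estimators that cancel their local drift.

## Appendix A. Supporting Lemmas

Write $(Q*h)^t=\sum_{l=0}^tQ_{t-l}h^l$. Convolution commutes with $D$. If $Q$ is absolutely summable, convolution is bounded in $\|\cdot\|_T$ and in the supremum norm, uniformly in the horizon. Define

$$z^t=x^0-c\alpha\sum_{l<t}\bar m^l,\qquad\mathbf v^t=\mathbf y^t+D\mathbf m^t.$$

For $t\ge1$, $v_i^t$ is the mean of the $K$ local directions in (3).

**Lemma 7.** There are absolutely summable matrix sequences $\tilde A,\tilde B,P,Q$, depending only on $(A,B)$, such that (4) implies, for any sequence $\mathbf m$,

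$$\mathbf y^{t+1}=w\bar m^t+(\tilde B*D\mathbf m)^t,\qquad\mathbf v^t=w\bar m^t+(P*D\mathbf m)^t,\qquad\bar v^t=\bar m^t,\tag{7}$$

$$\mathbf x^{t+1}=\mathbf 1\hat x^{t+1}-\alpha(\tilde A*\mathbf y)^{t+1}=\mathbf 1z^{t+1}-\alpha(Q*\mathbf m)^t.\tag{8}$$

Put $q(s)=K^{-1}\sum_{k<K}(1-\eta s)^k$ and $\rho(s)=1/q(s)-1$.

**Lemma 8.** As $\theta s/L\to0$, we have $\rho(s)=\theta s/L+O((\theta s/L)^2)$ uniformly in $K$.

Suppose that in round $t\ge1$ all samples of agent $i$ satisfy $g_i=\nabla f_i+\xi$ for a single vector $\xi$. Suppose also that $\nabla f_i(x)=\nabla f_i(x_i^t)+H(x-x_i^t)$ at its local iterates, where $H$ is symmetric and $\eta\|H\|<1$. Then

$$e_i^t=\beta e_i^{t-1}+\gamma\xi-\rho(H)v_i^t.$$

**Lemma 9.** For every $\delta>0$ there is $R_\delta$ with the following property. If $h$ is $L'$-smooth, $h(0)=0$, $\nabla h(0)=0$ and $s>0$, then some nonnegative $(1+\delta)L'$-smooth function $\psi$ vanishes for $\|x\|\ge R_\delta s$ and satisfies $\nabla\psi=\nabla h$ for $\|x\|\le s$.

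*Proofs.* See Appendix D.

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

With $x_i^{0,k}:=x^0$, put

$$\mathsf X=L\max_i\|x_i^{t+1}-x_i^t\|_T,\qquad\mathsf U=L\max_{i,\,k<K}\|x_i^{t,k}-x_i^t\|_T,\qquad\mathsf Y=\Xi+\mathsf X+\mathsf U.$$

These quantities are finite by induction on the updates.

Given the earlier rounds, the $N$ summands of $\bar\omega^t$ are independent and centered. Each has conditional root mean square at most $\gamma\sigma+L\|x_i^t-x_i^{t-1}\|$. Hence

$$\max\{\sqrt N\|\bar\omega\|_T,\ \sqrt K\|\omega_i\|_T\}\le\gamma\sigma\sqrt T+\mathsf X.\tag{9}$$

Assumption 3 gives

$$\|d_i\|_T\le\frac LK\sum_k\|x_i^{t,k}-x_i^t\|_T\le\mathsf U.\tag{10}$$

By (5), $\gamma\|e_i\|_T\le\sigma/\sqrt{b_0}+\|d_i\|_T+\|\omega_i\|_T\le\mathsf Y$. For $t\ge1$,

$$Dm_i^t=\nabla f_i(x_i^t)-\nabla f_i(x_i^{t-1})-\gamma e_i^{t-1}+d_i^t+\omega_i^t.$$

Together with $\|\nabla f_i(x^0)\|^2\le2L\Delta$, this gives $\|D\mathbf m\|_T=O(\mathsf Y)$. Equation (7), and (8) after differencing, now yield

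$$\|y_i\|_T\le w_i\mathsf m+O(\mathsf Y),\qquad\mathsf X\le a(\mathsf m+O(\mathsf Y)).\tag{11}$$

The $k$th local direction equals

$$y_i^t+\bigl[g_i(x_i^{t,k},\xi_i^{t,k})-g_i(x_i^{t-1},\xi_i^{t,k})\bigr]-\gamma e_i^{t-1}+\gamma\tilde g_i(x_i^{t-1},\xi_i^{t,k}).$$

The bracket has norm at most $\mathsf U+\mathsf X$, and the last terms are orthogonal for different $k$. Therefore

$$\|x_i^{t,k}-x_i^t\|_T\le\eta k(w_i\mathsf m+O(\mathsf Y))+\eta\gamma\sigma\sqrt{kT}\le\eta kw_i\mathsf m+O(\eta K\mathsf Y).\tag{12}$$

Since $\eta KL\le4\theta$, we get $\mathsf X+\mathsf U=O((a+\theta)(\mathsf m+\mathsf Y))$. For small $a+\theta$, it follows that $\mathsf Y=O(\mathsf Z)$. Substituting (12) into (10) and (11) into (9) proves the lemma. ∎

### B.2 Proofs of Lemmas 2 and 3

Let $\hat y^t=\pi_A^\top\mathbf y^{t+1}/c$, so that $\hat x^{t+1}=\hat x^t-(a/L)\hat y^t$. Smoothness, polarization and summation give

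$$\|\nabla f(\hat x)\|_T^2\le\frac{2L\Delta}a+\|\nabla f(\hat x)-\hat y\|_T^2-(1-a)\|\hat y\|_T^2.$$

By Lemmas 1 and 7, both $\|\hat y-\bar m\|_T$ and $L\|\mathbf x-\mathbf 1\hat x\|_T$ are $O(\mathsf Z)$. Thus $\|\nabla f(\hat x)-\hat y\|_T\le\mathsf e+O(\mathsf Z)$. Lemma 2 follows because $a\mathsf m\le\mathsf Z$.

For $t\ge1$, the two terms of $\bar e^t-\bar d^t=\beta\bar e^{t-1}+\bar\omega^t$ are orthogonal. Hence

$$\mathsf e^2-2\mathsf e\|\bar d\|_T\le\|\bar e-\bar d\|_T^2\le\beta^2\mathsf e^2+\|\bar\omega\|_T^2+\frac{\sigma^2}{nb_0}.$$

Lemma 1 gives $\|\bar d\|_T\le\theta(\mathsf m+O(\mathsf Z))$, which proves Lemma 3. ∎

### B.3 Proof of Theorem 1

Constants may depend on $r$ and $\delta$. Fix $\Lambda\in(\Phi(r),1)$ with $\Lambda\le\Phi(r)+\delta/2$. Then $r^2\Lambda^2<2\Lambda-1$, so some $\delta_1(r,\delta)>0$ satisfies

$$\mathsf e^2-\mathsf m^2\le2\Lambda(\mathsf e^2-r\mathsf e\mathsf m)-\delta_1(\mathsf e^2+\mathsf m^2).$$

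Choose $a_1$ with $2(1+4/\delta)a_1^2=\delta_1/2$. Dividing Lemma 3 by $\gamma$, and applying Lemma 1 and Young's inequality, gives

$$2(\mathsf e^2-r\mathsf e\mathsf m)\le\Bigl(1+\frac\delta4\Bigr)\frac{\gamma\sigma^2T}N+\frac{\sigma^2}{nb_0\gamma}+\gamma\mathsf e^2+\frac{\delta_1}2\mathsf m^2+O(\mathsf Z(\mathsf e+\mathsf Z)).$$

Insert both inequalities into Lemma 2. For small $a_0$, the terms containing $\mathsf Z$ total at most $\frac{\delta_1}4(\mathsf e^2+\mathsf m^2)+O(\Xi^2)$, and $\gamma\le\delta_1/2$. Thus

$$\|\nabla f(\hat x)\|_T^2\le\frac{2L\Delta}a+\Bigl(\Phi(r)+\frac{3\delta}4\Bigr)\frac{\gamma\sigma^2T}N+\frac{\Lambda\sigma^2}{nb_0\gamma}+O\Bigl(L\Delta+\frac{\gamma^2\sigma^2T}K+\frac{\sigma^2}{b_0}\Bigr).$$

After decreasing $a_0$, the last term is at most

$$\frac{L\Delta}a+\frac{\delta\gamma\sigma^2T}{4N}+\frac{(1-\Lambda)\sigma^2}{nb_0\gamma}.$$

Division by $T$ completes the proof. ∎

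### B.4 Proof of Lemma 4

Constants may depend on $L,\Delta,\sigma$. For a small constant $\delta_0$, take

$$\beta=0,\qquad b_0=K,\qquad a=\delta_0^2K\epsilon^2,\qquad T=\lceil1/(\delta_0a\epsilon^2)\rceil.$$

Then $a\le\delta_0^2\epsilon$ and $T\ge K$. For large $C$, also $\theta\le\delta_0\sqrt K\epsilon\le\delta_0$. In this proof set $\omega_i^0=e_i^0$, so that every $\omega_i^t$ is conditionally centered with variance at most $\sigma^2/K$.

Let $S\le T$, and assume inductively that $\mathbb Ef(z^t)\le f(x^0)+\Delta$ for $t<S$. Smoothness and Assumption 2 give

$$\frac1n\sum_i\|\nabla f_i(x)\|^2\le2L(f(x)-f(x^0)+\Delta),$$

so $\|\nabla f_i(z)\|_S=O(\sqrt T)$. Put $\mathsf g=\|\nabla f(z)\|_S$ and $\mathsf B=\max_i\|m_i-\omega_i-\nabla f_i(z)\|_S$. Then

$$\|\mathbf m\|_S=O(\sqrt T+\mathsf B),\qquad\|\bar m\|_S\le\mathsf g+\mathsf B+O(\sqrt{T/K}).$$

By (8) and Lemma 1,

$$\mathsf B=O\bigl(a\|\mathbf m\|_S+\theta\|\bar m\|_S+\theta\sqrt{T/K}\bigr).$$

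These bounds imply $\mathsf B=O(\delta_0\mathsf g+\delta_0\epsilon\sqrt T)$. Smoothness along $z^t$ now gives

$$\frac{2L}a\bigl(\mathbb Ef(z^S)-f(x^0)\bigr)\le-\mathsf g^2+\mathsf B^2+a\|\bar m\|_S^2\le-\frac{\mathsf g^2}2+O(\delta_0^2\epsilon^2T).$$

Hence $\mathbb Ef(z^S)-f(x^0)\le O(\delta_0)\le\Delta$, which closes the induction. At $S=T$, the same inequality gives $\mathsf g^2=O(\delta_0\epsilon^2T)$. Finally, (8) gives $L\|\hat x-z\|_T=O(a\sqrt T)$. Thus $\mathcal R\le\epsilon^2$ for small $\delta_0$. ∎

## Appendix C. Proofs of the Lower Bounds and the Threshold

### C.1 Proof of Theorem 2

**Trajectory.** Bernoulli's inequality gives $q(-L)\ge1+\theta$. Choose $\lambda\in(0,L]$ with $q(-\lambda)=1+\theta$. Put $\Lambda=1+\delta\bar\theta$ and, for $\mu_0>0$ to be chosen, define

$$\mu_t=\mu_0\Lambda^t,\qquad s_0=0,\qquad s_t=\beta s_{t-1}+\frac\theta{1+\theta}\mu_t,\qquad u_t=s_t-\mu_t.$$

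Both $s_t$ and $\mu_t$ increase, each by at most $\theta\mu_t$ from $t$ to $t+1$. Hence $|u_{t+1}-u_t|\le\theta\mu_t$.

Define $\mathbf x^0=0$ and $\mathbf x^{t+1}=A\mathbf x^t+\alpha\mu_tw$. With $\mu_{-1}=0$,

$$\mathbf x^{t+1}-\mathbf x^t=\alpha\sum_{l\le t}(\mu_l-\mu_{l-1})A^{t-l}w.$$

Every entry of this vector lies in $[\alpha w_{\min}\mu_t,\ \alpha w_{\max}\mu_t]$.

**Functions.** Set $f_i'(x_i^t)=w_iu_t$. To the right of $x_i^t$, give $f_i'$ slope $-\lambda$ for a length $2\theta w_i\mu_t/L$, and then interpolate linearly to $x_i^{t+1}$. Let $f_i'$ be constant on $(-\infty,0]$.

Since $\alpha L\ge5\kappa\theta$, the interpolating piece has length at least $3\theta w_i\mu_t/L$. The derivative changes on it by at most $3\theta w_i\mu_t$. Thus $f_i$ is $L$-smooth.

We check that LASPP follows this trajectory, with $\mathbf y^{t+1}=\mathbf m^t=-\mu_tw$. This holds at $t=0$. If it holds at $t-1$, the local directions are $m_i^{t,k}$, and

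$$m_i^{t,0}=w_i(u_t-\beta s_{t-1})=-w_i\mu_t/(1+\theta).$$

On the piece of slope $-\lambda$ we have $m_i^{t,k}=(1+\eta\lambda)^km_i^{t,0}$, and these values have mean $-w_i\mu_t$. Their magnitudes increase with $k$. The first $K-1$ steps therefore cover at most $\eta(K-1)w_i\mu_t$, which is the length of that piece. This completes the induction.

**Growth.** Since $\beta/\Lambda\ge1-(1-\delta)\bar\theta$,

$$\frac{s_t}{\mu_t}\ge\frac\theta{1+\theta}\sum_{l<t}(\beta/\Lambda)^l\ge(1+2\theta)\frac{1-e^{-(1-\delta)\bar\theta t}}{1-\delta}.$$

For $t\ge t_0:=\lceil4\ln(1/\delta)/\bar\theta\rceil$, this is at least $(1+2\theta)(1+\delta)$. Also $\Lambda^{t_0}\le e^{4/e+1/2}<8$.

On $[x_i^t,x_i^{t+1}]$ we have $f_i'\ge w_i(u_t-2\theta\mu_t)$. This is at least $\delta w_i\mu_t$ for $t\ge t_0$, and always at least $-3w_i\mu_t$. Therefore

$$f_i(0)-\inf f_i\le192\,t_0\alpha w_{\max}^2\mu_0^2.$$

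Choose $\mu_0$ so that the right side equals $\Delta$.

Suppose $\Lambda^t\ge8\kappa$, and let $l$ be the largest integer with $\Lambda^l\le\Lambda^t/\kappa$. Then $l\ge t_0$, and the increment bounds give $\hat x^t\ge x_i^l$ for every $i$. Consequently,

$$f'(\hat x^t)\ge\delta\mu_l\ge\frac{\delta\mu_0\Lambda^t}{2\kappa}.$$

Since $t_0\theta$ is bounded in terms of $\delta$, the theorem follows. ∎

### C.2 Proof of Theorem 3

Fix $0<r'<\min\{r,1\}$, $u\in(0,1)$ and $M>0$. Constants may depend on these, on $r$ and on $L$. Put

$$t_0=\lceil\gamma^{-1/4}\rceil,\quad t_1=\lceil M/\gamma\rceil,\quad b=\sqrt{\gamma\min\{a,1\}},\quad\lambda=\frac b{c\alpha},\quad\ell=\alpha\gamma^{-1/3}.$$

Then $b$, $\gamma/b$, $\lambda/L$, $\lambda\ell$, $\alpha t_0/\ell$ and $\eta K/\alpha$ all tend to zero. All estimates below are uniform in $0\le t\le t_1$.

**Step 1: a reference trajectory in $\mathbb R^2$.** Fix an agent $i$. Define

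$$\phi(x)=\tfrac\lambda2(|x_1|-\ell)_+^2,\qquad U=(\sqrt{1-u^2},\,u).$$

Let $s_i^0=n$ and $s_j^0=0$ for $j\ne i$, and set

$$s_j^t=\beta s_j^{t-1}+r'u\gamma\,w_j\bar s^{t-1}\,1_{\{t>t_0\}}.$$

These numbers lie in $[0,n]$. They satisfy $Ds_j^t=O(\gamma)$ for $t\ge1$, and

$$\bar s^t=(1+o(1))e^{-(1-r'u)\gamma t}.\tag{13}$$

In particular, $\bar s^t$ is bounded away from zero. Generate a trajectory from $x^0=0$ by (4), with

$$m_j^t=\nabla\phi(x_j^t)+s_j^tU.$$

Let $\mathsf M=\max_{j,\,t\le t_1}\|m_j^t\|$, and let $G^t$ be $\lambda$ times the first coordinate of $z^t$. Since $\partial_1\phi(x)=\lambda x_1+o(1)$, equation (8) gives

$$G^{t+1}=(1-b)G^t-b\bigl(\sqrt{1-u^2}\,\bar s^t+O(b\mathsf M)+o(1)\bigr).$$

Thus $G^t=O(1+b\mathsf M)$ and $\mathsf M=O(1+b\mathsf M)$, so $\mathsf M=O(1)$. Because $\bar s^t$ changes by $O(\gamma)=o(b)$ per round, the same recursion and (8) give

$$\partial_1\phi(\hat x^t)=-\sqrt{1-u^2}\,\bar s^t+O((1-b)^t)+o(1).\tag{14}$$

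The second coordinate of $m_j^t$ is $us_j^t$. For $t\ge t_0/2$, we have $(P*D\mathbf s)^t=P_t\mathbf s^0+O(\gamma)=o(1)$, and likewise for $Q$. By (7), $v_j^t=O(1)$ always, and

$$\|v_j^t\|\ge(1-o(1))\,uw_j\bar s^{t-1}\qquad(t>t_0).\tag{15}$$

By (8), for $l<t$ the second coordinate of $x_j^l-x_j^t$ is

$$\alpha u\Bigl[c\sum_{k=l}^{t-1}\bar s^k+(Q*\mathbf s)_j^{t-1}-(Q*\mathbf s)_j^{l-1}\Bigr].$$

If $t>t_0$, the last two terms total $o(t-l)$. For $l\ge t_0/2$, this follows by summing increments. For $l<t_0/2$, they are $O(1)$ while $t-l\to\infty$. Hence

$$\|x_j^t-x_j^l\|=\Omega(\alpha)\qquad(l<t,\ t>t_0).\tag{16}$$

**Step 2: realizing the trajectory.** For $t_0<t\le t_1$, the reference trajectory requires the drift $d=r'u\gamma w_j\bar s^{t-1}U$ at agent $j$. Choose a scaled reflection $\Gamma$ with $\Gamma v_j^t=-d$. By (15),

$$\|\Gamma\|\le(r'/r+o(1))\theta.$$

Lemma 8 and the intermediate value theorem, applied to each eigenvalue, give a symmetric $H_{j,t}$ with $\rho(H_{j,t})=\Gamma$ and $\|H_{j,t}\|\le(r'/r+o(1))L$.

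Choose $\delta>0$ with $(1+\delta)r'/r<1$. Lemma 9 supplies a nonnegative bump $\psi_{j,t}$ such that

$$\nabla(\phi+\psi_{j,t})(x)=\nabla\phi(x_j^t)+H_{j,t}(x-x_j^t)\qquad\text{for }\|x-x_j^t\|\le C\eta K,$$

where $C$ is a large constant. The bump is $(1+\delta)(\|H_{j,t}\|+\lambda)$-smooth and is supported within $O(\eta K)=o(\alpha)$ of $x_j^t$.

By (16), the bumps of agent $j$ have disjoint supports. Each also avoids the $C\eta K$-neighborhoods of that agent's other iterates. Therefore

$$\phi_{ij}=\phi+\sum_{t_0<t\le t_1}\psi_{j,t}$$

is nonnegative, vanishes at $0$, and is eventually $L$-smooth. Its gradient differs from $\nabla\phi$ by $O(\theta)=o(1)$ everywhere.

Run LASPP with $\phi_{ij}$ at agent $j$, starting at $0$. Suppose that exactly one local sample, at agent $i$, has additive noise $(N/\gamma)U$, and that all other gradients are exact. Nothing moves before that sample. Number its round $0$.

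That sample produces a local direction $NU$. The resulting step has length $\eta N=O(\eta K)$ and ends where the gradient vanishes. Thus $m_i^0=nU$, whichever local step received the noise.

Assume the run agrees with the reference trajectory before round $t$.

- If $1\le t\le t_0$, the iterates are $O(\alpha t_0)=o(\ell)$. All local gradients vanish, so there is no drift, as required.
- If $t>t_0$, the first local direction is $v_j^t-d=q(H_{j,t})^{-1}v_j^t$. Successive directions are multiplied by $I-\eta H_{j,t}$ and are $O(1)$, so the local iterates stay within $C\eta K$ of $x_j^t$. The mean direction is $v_j^t$, as required.

The run therefore follows the reference trajectory through round $t_1$. By (13) and (14), the sum of its squared global gradients over these rounds is at least $(J-o(1))/\gamma$, where

$$J=\frac{(1-u^2)\bigl(1-e^{-2(1-r'u)M}\bigr)}{2(1-r'u)}.$$

**Step 3: the random problem.** Use one plane $x_{[i]}$ for each agent, start at $0$, and set

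$$f_j(x)=S^2\sum_i\phi_{ij}(x_{[i]}/S).$$

Agent $i$ has additive noise in plane $i$. It equals $S(N/\gamma)U$ with probability $\zeta^2$, equals $-\zeta S(N/\gamma)U$ with probability $\zeta$, and is zero otherwise. Choose $S$ so that $S^2\zeta^2(1+\zeta)N^2/\gamma^2=\sigma^2$. Assumptions 1–3 then hold.

Consider the events on which the whole run has exactly one nonzero noise, of the first kind, in one of the rounds $1,\dots,T-1-t_1$. There are $N(T-1-t_1)$ such events, and they are disjoint. With all other parameters fixed, each has probability asymptotic to $\zeta^2$ as $\zeta\to0$. On each event, the trajectory is that of Step 2 scaled by $S$. Letting $\zeta\to0$ gives

$$T\mathcal R\ge N(T-1-t_1)\,\frac{\gamma^2\sigma^2}{N^2}\cdot\frac{J-o(1)}\gamma.$$

Since $t_1=o(T)$, the lower limit in the theorem is at least $J$. Take $u=r'\Phi(r')$ and let $M\to\infty$, so that $J\to\Phi(r')$. Finally let $r'\uparrow\min\{r,1\}$. ∎

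### C.3 Proof of Lemma 5

For a small constant $\delta_0$, put $\tau=\lceil1/(\delta_0\nu)\rceil$ and $\lambda=\delta_0L/(a\tau)$. Then

$$\lambda\le\delta_0^2L,\qquad\theta\lambda/L\le\delta_0^2\gamma,\qquad\gamma\tau\ge1/\delta_0.$$

Take $f_i(x)=\lambda x^2/2$, $x^0=0$, and symmetric additive noise $\pm\sigma$. The gradient $\lambda\hat x^t$ is linear in the noises. The coefficient of a noise in round $l\ge1$ depends only on its agent, its local index and the lag $t-l$.

Let $\Sigma$ be the sum of the $N\tau$ coefficients with lags $1,\dots,\tau$. It equals $\lambda\hat x^{\tau+1}$ in the run where the initial noises are $0$ and all later noises are $1$.

In that run, let $\mathsf M=\max_{i,\,t\le\tau}|m_i^t|$. For $t\le\tau$, Lemmas 7 and 8 give

$$\lambda x_i^t=O(\delta_0\mathsf M),\qquad e_i^t=1-\beta^t+O(\delta_0^2\mathsf M).$$

Thus $\mathsf M\le2$ and $\bar m^t=1-\beta^t+O(\delta_0)$. By (8),

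$$\Sigma=-\frac{\delta_0}\tau\Bigl(\sum_{t\le\tau}\bar m^t+O(1)\Bigr)=-\delta_0(1+O(\delta_0)).$$

Independence and Cauchy–Schwarz give $\mathbb E(\lambda\hat x^t)^2\ge\delta_0^2\sigma^2/(4N\tau)$ for every $t>\tau$. Averaging over $T\ge2(\tau+1)$ rounds proves the lemma. ∎

### C.4 Proof of Lemma 6

Constants may depend on $C_0$. Take exact gradients and $f_i(x)=\lambda x^2/2$, where $\lambda=\delta_0L$ and $\delta_0$ is small. Start at $x^0=\sqrt{2\Delta/\lambda}$. Put

$$G^t=\lambda z^t,\qquad b=\delta_0a,\qquad\rho=\rho(\lambda),\qquad\tau=\min\Bigl\{T,\ \frac{\rho+\gamma}{b\gamma}\Bigr\}.$$

Lemma 8 gives $\delta_0\theta/2\le\rho\le2\delta_0\theta$. Hence $b=O(\rho)$ and $\min\{T,1/\gamma\}=O(\tau)$. It also gives $\mathbf e^t=\beta\mathbf e^{t-1}-\rho\mathbf v^t$ for $t\ge1$, with $\mathbf e^0=0$. Averaging, and using $\bar m^t=\lambda\bar x^t+\bar e^t$, yields

$$\bar e^t=\beta\bar e^{t-1}-\rho\bar m^t,\qquad\|\bar e\|_T\le\frac\rho{\rho+\gamma}\|\lambda\bar x\|_T.\tag{17}$$

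With $h=P*\mathbf m$, equation (7) and summation by parts give

$$\mathbf e^t-w\bar e^t=-\rho\Bigl(h^t-\gamma\sum_{l<t}\beta^{t-1-l}h^l-\beta^th^0\Bigr).$$

This sequence has norm $O(\rho\|\mathbf m\|_T+\rho G^0\sqrt\tau)$. Also, (8) gives $\|\lambda\mathbf x-\mathbf 1G\|_T=O(b\|\mathbf m\|_T)$. Since $\mathbf m=\lambda\mathbf x+\mathbf e$, for small $\delta_0$ we obtain

$$\|\mathbf m\|_T+\|\lambda\mathbf x\|_T=O(\mathsf W),\qquad\mathsf W:=\|G\|_T+\rho G^0\sqrt\tau.$$

Consider $V^t=G^t-b\bar m^t-(b/\rho)\bar e^t$. It satisfies $V^0=(1-b)G^0$ and $\|V\|_T=O(\mathsf W)$. By (17), its increments for $t\ge1$ are $(b\gamma/\rho)\bar e^{t-1}$, and they have norm $O(\mathsf W/\tau)$.

Some integer $t<\tau$ has $|V^t|\le\|V\|_T/\sqrt\tau$. Applying Cauchy–Schwarz to the increments up to that time gives $G^0\sqrt\tau=O(\mathsf W)$.

The implied constants so far do not depend on $\delta_0$. For small $\delta_0$ we therefore have $\mathsf W\le2\|G\|_T$, and

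$$\|\lambda\hat x\|_T\ge\tfrac12\|G\|_T=\Omega(G^0\sqrt\tau).$$

Finally, $(G^0)^2=2\delta_0L\Delta$, and $a\le C_0\theta$ implies $(\rho+\gamma)/(b\gamma)=\Omega(1/\nu)$. ∎

### C.5 Proof of Theorem 4

**Part (a).** Take

$$\gamma=(1-\delta)\frac{3N\epsilon^2}{2\sigma^2},\qquad b_0=\lceil K/\gamma\rceil.$$

Then $\theta\le(\sqrt3/2)\gamma$, and $\gamma$ is small when $C$ is large. Apply Theorem 1 with $r=\sqrt3/2$, with $\delta/3$ in place of $\delta$, and with the largest permitted $a$. Since $\Phi(r)=2/3$,

$$\mathcal R\le\frac{3L\Delta}{aT}+\Bigl(1-\frac\delta2\Bigr)\epsilon^2+\frac{\sigma^2}{NT}.$$

It suffices to take

$$T\ge\max\Bigl\{\frac{12L\Delta}{\delta a\epsilon^2},\ \frac{4\sigma^2}{\delta N\epsilon^2},\ \frac1\gamma\Bigr\}.$$

The last condition ensures $b_0\le KT$, and the stated bound follows.

**Part (b).** Constants may depend on all the fixed data. If the claim fails, there is a sequence of tunings with $b_0\le KT$ such that

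$$\mathcal R\le\epsilon^2,\qquad K\epsilon^2\to0,\qquad KT\epsilon^4\to0,\qquad(1+\delta)\frac{3\sqrt3}4\frac{N\epsilon^2}{\sigma^2}\le\theta\le\frac12.$$

We use Theorem 3 of [8] in the following form. Let $\epsilon/\sqrt{L\Delta}$ be below a numerical constant. Any randomized algorithm, allowed to query each sample at two points, needs $\Omega(L\Delta\sigma\epsilon^{-3})$ samples to guarantee $\mathbb E\|\nabla f(x)\|\le\epsilon$ on all single-agent problems satisfying Assumptions 1–3.

On identical local problems, LASPP with a uniformly random output $\hat x^t$ is such an algorithm, and it uses at most $2NT$ samples. Hence

$$T=\Omega\bigl(1/(K\epsilon^3)\bigr).\tag{18}$$

Either Lemma 5 applies or $\nu=O(1/T)$. In both cases,

$$\nu=O(K\epsilon^2).\tag{19}$$

After passing to a subsequence, either $a/\theta$ is bounded or $a/\theta\to\infty$. If it is bounded, Lemma 6 gives $\nu T=\Omega(\epsilon^{-2})$. By (19), $KT\epsilon^4=\Omega(1)$, a contradiction.

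Suppose therefore that $a/\theta\to\infty$. Then $1/a=o(1/(K\epsilon^2))$ and $1/\nu=1/a+(1+o(1))/\gamma$. By (19), $\gamma=O(K\epsilon^2)\to0$. Along a further subsequence, $\theta/\gamma\to r\in(0,\infty]$.

*Case $r\le5/4$.* We have $a/\gamma\to\infty$, and (18) gives $\gamma T\to\infty$. Theorem 3 yields

$$\liminf\frac{\mathcal R}{\epsilon^2}\ge(1+\delta)\frac{3\sqrt3}4\cdot\frac{\Phi(\min\{r,1\})}r\ge1+\delta.$$

The last inequality uses (6) for $r\le1$, and $5/4<3\sqrt3/4$ for $r>1$. This contradicts $\mathcal R\le\epsilon^2$.

*Case $r>5/4$.* Apply Theorem 2 with a smoothness constant at most $L$, chosen so that $\theta$ becomes $\theta'=\min\{\theta,1/100\}$. Eventually $\gamma\le0.8\,\theta'$ and $\alpha\ge\frac52\kappa\eta(K-1)$, so its hypotheses hold with $1/20$ in place of $\delta$. We have $\theta'=\Omega(K\epsilon^2)$, and (18) gives $\theta'T=\Omega(1/\epsilon)$.

It remains to bound $\alpha$. On the noise-free problem $f_i(x)=Lx^2/2$ with $x^0=\sqrt{2\Delta/L}$, the first step gives

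$$2L\Delta(1-\alpha L)^2\le T\epsilon^2\le\epsilon^{-2}.$$

Thus $\alpha=O(1/\epsilon)$. Theorem 2 at $t=T-1$ now gives

$$\epsilon^{-2}\ge T\mathcal R\ge\Omega(\epsilon^3)\,e^{\Omega(1/\epsilon)},$$

which is impossible as $\epsilon\to0$. ∎

## Appendix D. Proofs of the Supporting Lemmas

### D.1 Proof of Lemma 7

By the Perron–Frobenius theorem, $\tilde A_t=A^t-\mathbf 1\pi_A^\top$ and $\tilde B_t=B^t-\pi_B\mathbf 1^\top$ decay geometrically. Unrolling (4) gives the first identities in (7) and (8).

The formula for $\mathbf v^t$ follows with $P_0=I-\pi_B\mathbf 1^\top$ and $P_t=\tilde B_{t-1}$ for $t\ge1$. Column-stochasticity gives $\bar y^t=\bar m^{t-1}$, so $\bar v^t=\bar m^t$.

Summing the first identity of (7) gives

$$\hat x^{t+1}=z^{t+1}-\alpha\pi_A^\top(\tilde B*\mathbf m)^t.$$

Substitute this and (7) into the first identity of (8). The second follows because sums and convolutions of absolutely summable sequences are absolutely summable. ∎

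### D.2 Proof of Lemma 8

The binomial expansion gives $q(s)=1-\theta s/L+O((\eta Ks)^2)$, and $\eta KL\le4\theta$. This proves the expansion of $\rho$.

Under the remaining hypotheses, each local direction is $I-\eta H$ times the preceding one. If the first is $v$, their mean is $v_i^t=q(H)v$. Hence $d_i^t=v_i^t-v=-\rho(H)v_i^t$. Since $\omega_i^t=\gamma\xi$, the claim follows from (5). ∎

### D.3 Proof of Lemma 9

By scaling, assume $L'=s=1$. We use a standard logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For large $R$, put

$$\psi(x)=h(x)\,\chi\Bigl(\frac{\ln\|x\|}{\ln R}\Bigr)+R^2\chi\Bigl(\frac{\|x\|}{R^2}-1\Bigr).$$

We have $|h(x)|\le\|x\|^2/2$ and $\|\nabla h(x)\|\le\|x\|$. The first term is supported in $\|x\|\le R$, where the second equals $R^2$. Thus $\psi\ge0$.

Almost everywhere, the Hessians of the two terms have norms at most $1+O(1/\ln R)$ and $O(R^{-2})$. Also, $\nabla\psi=\nabla h$ on the unit ball, and $\psi$ vanishes for $\|x\|\ge2R^2$. Taking $R$ large completes the proof. ∎

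## References

[1] S. Dong, W. Xia, H. Tao. Accelerated Push–Pull with local updates for decentralized stochastic optimization. arXiv:2610.35275, 2026.

[2] S. Pu, W. Shi, J. Xu, A. Nedić. Push–Pull gradient methods for distributed optimization in networks. *IEEE Trans. Automat. Control* 66, 2021.

[3] R. Xin, U. A. Khan. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Syst. Lett.* 2, 2018.

[4] L. Liang, G. Luo, K. Yuan. On the linear speedup of the Push-Pull method for decentralized optimization over digraphs. arXiv:2506.18075, 2025.

[5] F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

[6] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[7] Q. Tran-Dinh, N. H. Pham, D. T. Phan, L. M. Nguyen. A hybrid stochastic optimization framework for composite nonconvex optimization. *Math. Program.* 191, 2022.

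[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023; arXiv:1912.02365.

[9] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.

[10] T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.

[11] M. R. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

[12] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[13] R. Zaccone, S. P. Karimireddy, C. Masone. On the limits of momentum in decentralized and federated optimization. arXiv:2511.20168, 2025.

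[14] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[15] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
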